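# Common Limit Trajectories and Consensus Rates for Networked Nonlinear Negative-Imaginary Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast networked nonlinear negative-imaginary (NI) systems reach consensus under output strictly negative-imaginary (OSNI) controllers, and whether their outputs converge to a free motion of the plants. For analytic networks of any dimension, almost every solution tending to a periodic orbit on which the storage function has nonzero gradient converges either exponentially or too slowly to be $O(t^{-p})$ for any $p>1$. Sharper results are proved for undamped analytic oscillators with one degree of freedom, under nondegenerate consensus protocols. If the restoring forces per unit mass differ, the outputs tend to zero, and we find the exact rate for almost every initial state. If they coincide, and there are at least three plants or two of unequal mass, then convergence to a free motion is guaranteed for all such protocols if and only if the period is independent of the amplitude. Otherwise, some linear protocol drives an open set of solutions to an amplitude at which synchrony loses stability. The consensus error then decays like $1/t$ and the common phase drifts like $\log t$.

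## I. Introduction

Negative-imaginary (NI) systems theory [1], [2] concerns plants that can be stabilised robustly by positive position feedback, such as structures with colocated force actuators and position sensors. Its nonlinear version [3] uses a dissipation inequality with supply rate $u^T\dot y$. An output strictly negative-imaginary (OSNI) system dissipates, in addition, a multiple of $|\dot y|^2$.

Output consensus for heterogeneous linear NI plants was established in [4]. In the linear case, a solution is the sum of an exponentially decaying term and a free motion shared by all the plants (see also [7], [8]). Shi, Vladimirov and Petersen [5] extended the protocol to heterogeneous nonlinear NI plants by placing OSNI controllers on the edges of the graph, and [6] added free body motion. These papers describe the outcome as convergence to a common limit trajectory. What their invariance arguments prove is that the output differences tend to zero. They give no rate, and they do not decide whether the outputs approach a motion that the plants can perform without input.

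The main contribution of this paper is to answer these questions for undamped analytic oscillators with one degree of freedom, a class containing the pendulums of [5]. Under Assumptions 1–3 below, we prove the following.

- If the restoring forces per unit mass first differ at order $r$, the network comes to rest. The rate is exponential for $r=1$. For $r\ge2$, the disagreement has exact order $t^{-r/(2r-2)}$ for almost every initial state (Theorem 2).
- If these forces coincide and are nonlinear, almost every solution either reaches consensus exponentially and has a limit trajectory, or ends at one of a discrete set of energies, which we call traps. At a trap where the period has nonzero derivative, almost no solution has a limit trajectory (Theorem 3).
- For weak coupling, a frequency-domain test gives traps that attract open sets, with error of order $1/t$ and logarithmic phase drift (Theorem 4).
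- For coinciding forces, on any connected graph with at least three plants or two unequal masses, all admissible protocols give limit trajectories if and only if the oscillator is isochronous (Theorem 5).

The gap between exponential and slow convergence to periodic orbits holds for analytic NI networks of any dimension, wherever the storage function has nonzero gradient (Theorem 1). Section V exhibits a trap for the pendulum and controller models of [5].

Several ideas used here have precedents. Nonhyperbolic periodic orbits can lack an asymptotic phase [9], [10], and an amplitude-dependent frequency can destabilise synchrony [11]. The planar normal form in Lemma 4 is a degenerate case of bifurcation without parameters [12]. Here the dissipation inequality forces that degeneracy, so it persists under perturbation. Almost-everywhere arguments near manifolds of equilibria appear in adaptive control [13], and feedback laws have been designed to tune a system to a stability boundary [14]. In our setting this tuning is produced by a fixed dissipative protocol.

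*Notation:* Analytic means real analytic. Null sets and "almost every" refer to Lebesgue measure. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $cb\le a\le Cb$ eventually. The positive constants $c,C$ may change from line to line. The vector of ones is $\mathbf 1$.

*Graph theory preliminaries:* The graph is undirected and connected, with $N\ge2$ nodes and $l$ arbitrarily oriented edges. Its incidence matrix $\mathcal Q\in\mathbb R^{l\times N}$ satisfies $(\mathcal Qv)_k=v_i-v_j$ for the edge $k=(i,j)$.

## II. Preliminaries

Consider a system
$$\dot x=f(x,u),\qquad y=h(x),\qquad u,y\in\mathbb R^m. \tag{1}$$

**Definition 1** ([3], [5]). The system (1) is *nonlinear NI* if there is a positive definite $C^1$ function $V$ with $\dot V\le u^T\dot y$ along all solutions. It is *nonlinear OSNI* if, for some $\epsilon_0>0$,
$$\dot V\le u^T\dot y-\epsilon_0|\dot y|^2. \tag{2}$$

Place NI plants with storage functions $V_{pi}$ at the nodes, and OSNI controllers with storage functions $V_{ck}$ on the edges. With stacked inputs and outputs, the protocol of [5] is
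$$U_c=e:=(\mathcal Q\otimes I_m)Y_p,\qquad U_p=(\mathcal Q^T\otimes I_m)Y_c. \tag{3}$$
Let $X$ be the closed-loop state and $X_c$ the stacked controller state. Adding the dissipation inequalities gives
$$W:=\sum_iV_{pi}+\sum_kV_{ck}-e^TY_c,\qquad \dot W\le-\epsilon_0|\dot Y_c|^2. \tag{4}$$

**Assumption 1.** The function $W$ is positive definite and radially unbounded. Along every solution defined on $\mathbb R$ on which $W$ is constant, $e$, $X_c$ and $Y_c$ vanish identically.

The second sentence is what [5] deduces from its Assumptions 1–3. By LaSalle's principle, every solution is bounded and $e\to0$.

**Definition 2.** A solution has a *common limit trajectory* if the unforced plants have solutions with one and the same output $y^*$, and $y_{pi}(t)-y^*(t)\to0$ for all $i$.

We use the following form of the centre manifold theorem [15], [16]. Suppose a smooth local diffeomorphism or flow has a fixed point with no unstable eigenvalues. Then it has a local centre manifold of any prescribed finite smoothness, which contains all nearby fixed points. Its Taylor polynomial is obtained by solving the invariance equation order by order. There is a continuous retraction $\pi$ of a neighbourhood onto this manifold that commutes with the dynamics. The orbits of $X$ and $\pi(X)$ approach each other exponentially if either stays near the fixed point. The fibre of $\pi$ over the fixed point is its stable manifold.

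## III. Convergence to Periodic Consensus

Near a neutral fixed point, volume in the neutral directions contracts only in proportion to the distance from that point. This limits how fast a set of positive measure can converge.

**Lemma 1.** *Let $P$ be a local $C^2$ diffeomorphism, and let $\Sigma$ be a compact smooth $j$-dimensional disc of fixed points, $j\ge0$. The initial points whose orbits $X_n$ converge to some $p\in\Sigma$ and satisfy one of the following conditions form a null set.*

*(i) $DP(p)$ has an eigenvalue of modulus greater than one.*

*(ii) $DP(p)$ has more than $j$ eigenvalues of modulus at least one, counted with multiplicity, and $\sum_n n|X_n-p|^2<\infty$.*

*Proof.* Let $d(p)$ count the eigenvalues of modulus at least one. Each level set of $d$ is covered by countably many small neighbourhoods of its own points, and preimages of null sets under $P$ are null. It therefore suffices to treat orbits that stay near one point $p_0$ and whose limits satisfy $d(p)=d(p_0)=:d$.

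Split the space into the spectral subspace $\mathbb R^d$ of these $d$ eigenvalues of $DP(p_0)$ and the stable subspace, with adapted norms. Modify $P$ outside a small neighbourhood so that it is everywhere $C^1$-close to its linear part. Then $P$ maps graphs over $\mathbb R^d$ of slope at most one onto such graphs. It contracts differences of slopes by a factor $\kappa<1$.

Fix a plane parallel to $\mathbb R^d$. Let $G_n$ be the restriction of $P^n$ to it, followed by projection onto $\mathbb R^d$. This map is injective. Let $s_n$ be the distance between the slope of the $n$th graph at $X_n$ and the slope of the $d$-dimensional dominant subspace of $DP(p)$. Then $s_{n+1}\le\kappa s_n+C|X_n-p|$, and the chain rule gives
$$\log|\det DG_n(X_0)|=n\log\Lambda(p)+O\Big(1+\sum_{k<n}|X_k-p|\Big). \tag{5}$$
Here $\Lambda(p)\ge1$ is the product of the moduli of the $d$ dominant eigenvalues.

In case (i), the determinant tends to infinity while the images of the points considered stay bounded. The change of variables formula and Fatou's lemma show that these points form a null subset of the plane.

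In case (ii), let $S$ be the set of such points in the plane with $\sum_n(1+n)|X_n-p|^2\le K$. By the Cauchy–Schwarz inequality, the error in (5) is $O(\sqrt{\log n})$, uniformly on $S$. The set $G_n(S)$ lies within distance $\sqrt{K/n}$ of the projection of $\Sigma$. Since $j<d$,
$$\operatorname{vol}_d(S)\,e^{-C\sqrt{\log n}}\le\operatorname{vol}_d(G_n(S))\le Cn^{-1/2}.$$
Letting $n\to\infty$ gives $\operatorname{vol}_d(S)=0$. Take the union over integers $K$. In both cases, Fubini's theorem completes the proof. ∎

**Theorem 1.** *Suppose the plants and controllers are analytic and Assumption 1 holds. Consider the solutions that converge to a nonconstant periodic orbit $\Gamma$ on which $\nabla W\ne0$, where $\Gamma$ may depend on the solution. Apart from a null set of initial states, each satisfies exactly one of the following.*

*(a) It converges exponentially to a periodic solution, and so has a common limit trajectory. Moreover, $\Gamma$ belongs to a smooth family of periodic orbits on which $W$ takes all values in an open interval.*

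*(b) $\displaystyle\int_0^\infty t\,\operatorname{dist}(X(t),\Gamma)^2\,dt=\infty$.*

*Proof.* The pairs consisting of a nonconstant periodic point and a period form a second countable space. Hence countably many analytic local return maps $P$ represent all periodic orbits as fixed points. The fixed point set of each map is analytic. It is therefore a countable union of submanifolds, each covered by countably many compact discs.

Let $\Gamma$ correspond to a point $p$ in such a submanifold $\Sigma$, of dimension $j$. The integral in (b) is finite exactly when the successive returns satisfy $\sum n|X_n-p|^2<\infty$. Suppose this holds. By Lemma 1, after discarding a null set, $DP(p)$ has at most $j$ eigenvalues of modulus at least one.

Since $DP(p)$ is the identity on $T_p\Sigma$, all its other eigenvalues are stable. The distance from $X_n$ to $\Sigma$ thus decays exponentially, and it bounds $|X_{n+1}-X_n|$ up to a constant. Hence $X_n$ and the return times converge exponentially. This gives exponential convergence to a periodic solution, which is a common free motion by Assumption 1.

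Finally, $W-W\circ P$ is nonnegative and vanishes at $p$. On the section we therefore have $dW(p)\,DP(p)=dW(p)$, so $dW(p)$ annihilates the stable subspace. It also annihilates the flow direction. Being nonzero, it cannot vanish on $T_p\Sigma$. This proves (a), which excludes (b). ∎

**Remark 1.** Suppose heterogeneous plants share only countably many periodic orbits. Then no such orbit with $\nabla W\neq0$ is approached at a rate $O(t^{-p})$, $p>1$, from a set of positive measure.

## IV. Limit Trajectories for Networked Oscillators

We now consider the lossless NI plants
$$m_i\big(\ddot q_i+g_i(q_i)\big)=u_{pi},\qquad y_{pi}=q_i\in\mathbb R, \tag{6}$$
whose storage functions are their energies. Put $M=\operatorname{diag}(m_i)$, with $m_i>0$ and units chosen so that $\sum m_i=1$.

a) For the plants, suppose:

**Assumption 2.** Each $g_i$ is analytic, and $qg_i(q)\ge c_0q^2$ for all $q$ and some $c_0>0$.

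b) For the controllers, suppose:

**Assumption 3.** Each controller is analytic, has a $C^\infty$ storage function, and satisfies $f_{ck}(0,0)=0$ and $h_{ck}(0)=0$. Its linearisation is observable and Hurwitz. The corresponding transfer function satisfies $C_k(0)>0$ and $\operatorname{Im}C_k(j\omega)<0$ for $\omega>0$. Moreover,
$$K_0:=\operatorname{diag}\big(m_ig_i'(0)\big)-\mathcal Q^T\operatorname{diag}\big(C_k(0)\big)\mathcal Q>0.$$

These are the strictness and DC gain conditions of the linear theory. Assumption 2 is in force from now on. A protocol satisfying Assumptions 1 and 3 is called *admissible*.

Let $\bar q=\sum m_iq_i$, $w=(\bar q,\dot{\bar q})$ and $\mathcal N=\{v:\mathbf 1^TMv=0\}$. The *consensus error* is
$$z=\big((q_i-\bar q)_i,\ (\dot q_i-\dot{\bar q})_i,\ X_c\big).$$
Assumption 1 gives $z\to0$. Because the plants are lossless, $-\dot W=\sum_k(e_k\dot y_{ck}-\dot V_{ck})$. This is a smooth nonnegative function of $z$ that vanishes at zero. Thus, on bounded sets,
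$$\epsilon_0|\dot Y_c|^2\le-\dot W\le C|z|^2. \tag{7}$$

**Lemma 2.** *Let the protocol be admissible. If the numbers $g_i'(0)$ are not all equal, the linearisation at the origin is Hurwitz. If they all equal $\omega_0^2$, it splits into $\ddot{\bar q}+\omega_0^2\bar q=0$ and $\dot z=A_0z$, with $A_0$ Hurwitz.*

*Proof.* Put $Z_k(s)=(C_k(0)-C_k(s))/s$. This function is stable and strictly proper, and $\operatorname{Re}Z_k(j\omega)>0$ for $\omega\ne0$. By the minimum principle, $\operatorname{Re}Z_k(s)>0$ whenever $\operatorname{Re}s\ge0$ and $s\ne0$.

An eigenvector for an eigenvalue $s$ with $\operatorname{Re}s\ge0$ has a position part $p\ne0$ satisfying
$$\big(s^2M+K_0+s\mathcal Q^T\operatorname{diag}(Z_k(s))\mathcal Q\big)p=0.$$
Since $K_0>0$, we have $s\ne0$. Multiplying by $p^*/s$ and taking real parts gives $\operatorname{Re}s=0$ and $\mathcal Qp=0$. Hence $p$ is a multiple of $\mathbf 1$, and $g_i'(0)=-s^2$ for every $i$. When these numbers agree, the splitting follows from $\sum u_{pi}=0$. No such eigenvector belongs to the $z$-subsystem. ∎

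**Theorem 2.** *Suppose the $g_i$ are not all equal, and let $r\ge1$ be the lowest order at which their Taylor series at zero differ. Under any admissible protocol, every solution tends to zero. If $r=1$, the convergence is exponential. If $r\ge2$, there is $b>0$ such that, for almost every initial state,*
$$W(t)\sim b\,t^{-1/(r-1)},\qquad \max_{t\le s\le t+2\pi/\omega_0}|e(s)|\asymp t^{-r/(2r-2)}.$$

*Proof.* Limit sets consist of common free motions. A nonconstant one would make the $g_i$ agree on an interval, and hence everywhere. The only constant one is zero. Thus every solution tends to zero, and Lemma 2 settles the case $r=1$.

Let $r\ge2$. Write $g_i(q)-\sum_jm_jg_j(q)=\gamma_iq^r+O(q^{r+1})$, where $0\ne\gamma\in\mathcal N$. Then
$$\dot z=A_0z+\bar q^{\,r}B_0+O\big(|w|^{r+1}+|w||z|+|z|^2\big),$$
where the vector $B_0$ applies the accelerations $-\gamma_i$. The centre manifold is $z=\Psi(w)+O(|w|^{r+1})$, with $\Psi$ homogeneous of degree $r$. Along a harmonic motion $w(t)$, the function $\Psi(w(t))$ is the periodic solution of $\dot z=A_0z+\bar q^{\,r}B_0$.

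The forcing has a nonzero harmonic at frequency $r\omega_0$. The position part of the response at that frequency is nonzero and lies in the complexification of $\mathcal N$. So $e$ contains this harmonic. Since $C_k(jr\omega_0)\ne0$, so does $\dot Y_c$.

On the centre manifold, $W=\frac12(\omega_0^2\bar q^2+\dot{\bar q}^2)+O(|w|^3)$. By (7),
$$\dot W=-W^r\big(\chi(\vartheta)+o(1)\big).$$
Here $\vartheta$ is the harmonic phase of $w$, $\dot\vartheta\to\omega_0$, and $\chi$ is continuous and periodic with positive mean $\bar\chi$. Integration gives $W^{1-r}\sim(r-1)\bar\chi t$. The estimate for $e$ follows from the homogeneity of $\Psi$.

Every solution outside the stable manifold of the origin is exponentially asymptotic to such a nonzero solution. That stable manifold has codimension two, so it is null. ∎

By Theorem 2, nonzero consensus motions require $g_i=g$ for all $i$. We assume this for the rest of the paper. The masses and controllers may still differ.

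Let $\mathcal E(q,\dot q)=\frac12\dot q^2+\int_0^qg$. For $E>0$, let $q(t;E)$ be the free motion of energy $E$ that has its maximum at $t=0$. Its period $T(E)$ and frequency $\omega(E)=2\pi/T(E)$ are analytic. The oscillator is *isochronous* if $T$ is constant. The functions $\psi_1=\dot q$ and $\psi_2=\partial_Eq$ solve $\ddot\psi+g'(q)\psi=0$, and
$$\psi_1\dot\psi_2-\psi_2\dot\psi_1=1,\qquad \psi_2(t+T)=\psi_2(t)-T'\psi_1(t). \tag{8}$$

The plane $z=0$ is invariant. Since the weighted deviations from the mean sum to zero,
$$\ddot{\bar q}+g(\bar q)=O(|z|^2),\qquad W=\mathcal E(w)+O(|z|^2). \tag{9}$$
Every solution therefore approaches the synchronous orbit of energy $E_\infty:=\lim W(t)$.

**Lemma 3.** *Let $g$ be nonlinear and the protocol admissible.*

*(a) If a solution of the $z$-equation linearised along $q(t;E)$ has constant controller outputs on an interval, it is zero.*

*(b) If $E_\infty>0$, then $\sigma(t):=W(t)-E_\infty\asymp\int_t^\infty|z|^2ds$.*

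*Proof.* (a) By analyticity, the outputs are constant on $\mathbb R$. Each linearised edge difference then satisfies $\ddot e_k+g'(q)e_k=\text{const}$. By (8), it grows at most polynomially in both time directions.

It also satisfies $n_k(d/dt)e_k=\text{const}$, where $n_k$ is the product of $C_k$ and the characteristic polynomial of the linearised controller. The polynomial $n_k$ has no roots on the imaginary axis, so $e_k$ is constant. As $g'(q(t))$ is nonconstant, $e_k=0$. An unforced observable Hurwitz system with constant output has zero state, so $z=0$.

(b) The upper bound follows from (7). For large $t$ we also have
$$\int_t^{t+1}|\dot Y_c|^2ds\ge c|z(t)|^2.$$
Otherwise a subsequence of the functions $z(t_n+\cdot)/|z(t_n)|$ would converge to a nonzero linearised solution contradicting (a). Since $|z(s)|\le C|z(t)|$ on $[t,t+1]$, summing over unit intervals gives the lower bound. ∎

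**Definition 3.** An energy $E>0$ is a *trap* if the initial states with $E_\infty=E$ form a set of positive measure.

**Theorem 3.** *Suppose $g_i=g$ for all $i$ and the protocol is admissible.*

*(a) If the oscillator is isochronous, every solution has a common limit trajectory.*

*(b) A solution with $E_\infty>0$ and $T'(E_\infty)\ne0$ has a common limit trajectory if and only if $\int_0^\infty t|z|^2dt<\infty$.*

*(c) Let $g$ be nonlinear. Each bounded interval contains finitely many traps. For almost every initial state, the following holds. If $E_\infty$ is not a trap, then $z$ decays exponentially and a common limit trajectory exists. If $E_\infty$ is a trap, then $\int_0^\infty t|z|^2dt=\infty$.*

*Proof.* If $g$ is linear, $\bar q$ is itself a free motion. If $E_\infty=0$, zero is a limit trajectory, and $z$ decays exponentially by Lemma 2. Assume from now on that $g$ is nonlinear and $E_\infty>0$.

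Let $\theta$ be the angle variable of $w$, which increases at rate $\omega(E)$ along free motions. By (9), $\dot\theta=\omega(E_\infty+\sigma)+O(|z|^2)$. Lemma 3 shows that $|z|^2$ is integrable. Hence
$$\theta(t)=\omega(E_\infty)t+\int_0^t\big[\omega(E_\infty+\sigma)-\omega(E_\infty)\big]ds+\text{const}+o(1). \tag{10}$$

A limit trajectory exists exactly when $\theta-\omega(E_\infty)t$ converges. Sufficiency is clear. For necessity, $\bar q-y^*\to0$ implies $\dot{\bar q}-\dot y^*\to0$, because the second derivatives are bounded. Thus $y^*$ has energy $E_\infty$, and the phase difference converges.

Part (a) now follows from (10). In (b), the integrand is $(\omega'(E_\infty)+o(1))\sigma$ with $\sigma\ge0$. Its integral converges exactly when $\sigma$ is integrable. By Lemma 3 and Fubini's theorem, this is the stated condition.

For (c), let $\Phi(E)$ be the monodromy matrix of the linearised $z$-equation. Call $E$ stable, critical or unstable according as its spectral radius is less than, equal to or greater than one. By Lemma 2, all small energies are stable. The analytic function $\det(I-\Phi(E)\otimes\Phi(E))$ is therefore nonzero for small $E$. It vanishes at every critical energy. Hence each bounded interval contains finitely many critical energies.

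Suppose $E_\infty$ is stable. Then $z$ and $\sigma$ decay exponentially, and (10) gives a limit trajectory. The return map has the eigenvalue one along the synchronous family. Lemma 1(ii) with $j=0$ therefore shows that a stable energy is not a trap.

By Lemma 1(i), the initial states with unstable $E_\infty$ form a null set. Thus all traps are critical. The countably many critical energies that are not traps attract only a null set.

Finally, suppose $E_\infty$ is critical and $\int t|z|^2dt<\infty$. Then $\sigma$ is integrable and nonincreasing, so $\int t\sigma^2dt<\infty$. The distance to the limit orbit is $O(|z|+\sigma)$. By Lemma 1(ii), these initial states also form a null set. ∎

We next show that traps exist. Suppose $g$ is nonlinear, $\Phi(E_c)$ has the algebraically simple eigenvalue one, and its other eigenvalues lie inside the unit circle.

On a section through this orbit, use $\sigma=W-E_c$ and any complementary smooth coordinates $z$ that vanish on the synchronous family. By (7), the return map has the form
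$$z^+=\Phi(E_c+\sigma)z+P_2(z)+\cdots,\qquad \sigma^+=\sigma-\Delta_2(z)+\cdots. \tag{11}$$
Here $P_2$ and $\Delta_2$ are quadratic, and the remainders are $O(|z|^2(|\sigma|+|z|))$. Let $\xi$ and $\eta$ be right and left eigenvectors for the eigenvalue one, and put
$$\alpha=\frac{\eta\,\Phi'(E_c)\xi}{\eta\xi},\qquad \beta=-\frac{\eta P_2(\xi)}{\eta\xi},\qquad \delta=\Delta_2(\xi). \tag{12}$$
Thus $\alpha$ is the derivative of the critical eigenvalue with respect to $E$. Lemma 3(a) gives $\delta>0$.

**Lemma 4.** *In this setting, suppose $\alpha>0$, $\beta^2>4\alpha\delta$ and $T'(E_c)\ne0$. Then there are $b>0$ and a nonempty open set of initial states for which*
$$W(t)-E_c\sim\frac bt,\qquad |z(t)|\asymp\frac1t,\qquad \theta(t)=\omega(E_c)t+\big(b\,\omega'(E_c)+o(1)\big)\log t. \tag{13}$$
*None of these solutions has a common limit trajectory. The closure of the open set contains all synchronous motions with energy slightly above $E_c$.*

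We call such an energy a *regular trap*.

*Proof.* Choose the sign of $\xi$ so that $\beta>0$. The centre manifold contains the fixed points $z=0$. With the coordinate $a=\eta z/(\eta\xi)$, it has the form $z=a\xi+O(|a|(|\sigma|+|a|))$. The map on it is
$$a^+=a\big(1+\alpha\sigma-\beta a+O(\sigma^2+a^2)\big),\qquad \sigma^+=\sigma-a^2\big(\delta+O(|\sigma|+|a|)\big).$$
For $\sigma>0$ and bounded $\rho=a/\sigma$, this becomes
$$\rho^+=\rho\big(1+\sigma(\alpha-\beta\rho+\delta\rho^2)+O(\sigma^2)\big),\qquad \frac1{\sigma^+}=\frac1\sigma+\rho^2\big(\delta+O(\sigma)\big).$$

Let $0<\rho_1<\rho_2$ be the roots of $\alpha-\beta\rho+\delta\rho^2$. Consider the wedge
$$0<\sigma<\sigma_0,\qquad 0<\rho<\tfrac12(\rho_1+\rho_2).$$
For small $\sigma_0$, the steps of $\rho$ are small. They are negative near the upper boundary and positive near zero. The wedge is therefore forward invariant, and each sequence $\rho_n$ in it is bounded away from zero.

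It follows that $\sigma_n\asymp1/n$, so $\sigma_n\to0$ and $\sum\sigma_n=\infty$. The sign of the quadratic then forces $\rho_n\to\rho_1$. Hence $\sigma_n\sim1/(\delta\rho_1^2n)$ and $a_n\sim\rho_1\sigma_n$.

The same asymptotics hold on the preimage of the wedge under $\pi$, which is open in the section. Flowing this set gives the required open set, with $b=T(E_c)/(\delta\rho_1^2)$. The phase estimate follows from (10), and it excludes a limit trajectory. The last assertion holds because the wedge borders the line $a=0$. ∎

The hypotheses of Lemma 4 can be checked in the frequency domain when the coupling is weak. Let $C_k$ be linear OSNI controllers with positive definite quadratic storage functions. Suppose they satisfy Assumption 3, apart from the condition on $K_0$. We apply the controllers $\varepsilon C_k$, realised by multiplying the outputs and storage functions by $\varepsilon$.

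**Lemma 5.** *If the plant inputs and the differences $e$ are constant, then $|e|\le C|U_p|$. The protocol $\varepsilon C_k$ is admissible for all small $\varepsilon>0$.*

*Proof.* If the $q_i$ are constant, then $c_0|q_i|\le|u_{pi}|/m_i$. Otherwise, for each edge $k=(i,j)$,
$$g(q+e_k)-g(q)=u_{pi}/m_i-u_{pj}/m_j$$
holds on an interval of values of $q$, and hence everywhere. Setting $q=0$ proves the first assertion.

For small $\varepsilon$, we have $K_0>0$ and $W\ge c|X|^2$. On a solution defined on $\mathbb R$ with constant $W$, the output $Y_c$ is constant and $e$ is bounded. As in Lemma 3(a), $e$ is constant. The Hurwitz controllers are then in steady state, so $|U_p|\le C\varepsilon|e|$. The first assertion gives $e=0$, and hence $X_c=0$. ∎

Let $C_k\psi$ denote convolution of $\psi$ with the impulse response over the whole past. Write $q(t;E)=\sum_{n\in\mathbb Z}\hat q_ne^{jn\omega t}$, and define the following functions of $E$:
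$$\begin{aligned}
R_k&=\int_0^T\dot q\,C_k\dot q\,dt=T\sum_n(n\omega)^2|\hat q_n|^2\operatorname{Re}C_k(jn\omega),\\
H_k&=\int_0^Tq\,C_k\dot q\,dt=-T\sum_nn\omega\,|\hat q_n|^2\operatorname{Im}C_k(jn\omega),\\
D_k&=\int_0^T\dot q\,C_k\ddot q\,dt=-T\sum_n(n\omega)^3|\hat q_n|^2\operatorname{Im}C_k(jn\omega)>0.
\end{aligned} \tag{14}$$
The weighted Laplacians
$$\mathcal K(E)=T'\,\mathcal Q^T\operatorname{diag}(R_k)\mathcal Q,\qquad \mathcal H(E)=\mathcal Q^T\operatorname{diag}(H_k')\mathcal Q$$
will act as stiffness and damping matrices for the phase differences.

**Theorem 4.** *Suppose the following conditions hold at an energy $E_0>0$.*

*(i) $T'\ne0$, and $\mathcal H$ is positive definite on $\mathcal N$.*

*(ii) $\mathcal K$ is positive semidefinite on $\mathcal N$, its kernel there is spanned by a vector $v\neq0$, and $v^T\mathcal K'v<0$.*

*(iii) $\sum_{k=(i,j)}D_k(v_i-v_j)^2(v_i+v_j)\ne0$.*

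*Then, for all small $\varepsilon>0$, the protocol $\varepsilon C_k$ has a regular trap $E_c=E_0+O(\varepsilon)$.*

*Proof.* Normalise $v^TMv=1$.

*Step 1: coordinates.* Let $(E_i,\theta_i)$ be the energy per unit mass and the angle of plant $i$. Let $\bar E,\bar\theta$ be their mass-weighted means. Define $\varphi,J\in\mathcal N$ by
$$\varphi_i=(\theta_i-\bar\theta)/\omega(\bar E),\qquad J_i=E_i-\bar E.$$
Let $\zeta$ be $X_c$ minus the state that the controllers would have if the plants had moved freely since $t=-\infty$. We use $z=(\varphi,J,\zeta)$ on the section $\bar\theta=0$. Since $W=\bar E+O(\varepsilon|z|^2)$, using $\bar E$ in place of $W$ does not change $\Phi$ or $P_2$.

The return map is smooth in $\varepsilon$. At $\varepsilon=0$ it is
$$J^+=J,\qquad \varphi_i^+=\varphi_i+T(\bar E)\Big(\frac{\omega(E_i)}{\sum_jm_j\omega(E_j)}-1\Big),\qquad \zeta^+=e^{A_ct_*}\zeta. \tag{15}$$
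Here $A_c$ is the Hurwitz controller matrix and $t_*$ is the return time.

*Step 2: the linear part.* At $\varepsilon=0$, the matrix $\Phi$ is block diagonal with respect to $(\varphi,J)$ and $\zeta$. For small $\varepsilon$, its eigenvalues near one are therefore those of a smooth matrix $B$ that differs from its $(\varphi,J)$ block by $O(\varepsilon^2)$. The remaining eigenvalues are stable.

Write the position perturbation as $\varphi\psi_1+J\psi_2$. By (8), an acceleration $F$ gives $\dot\varphi=-\psi_2F$ and $\dot J=\psi_1F$. When $\zeta=0$ initially,
$$F=\varepsilon M^{-1}\mathcal Q^T\operatorname{diag}(C_k)\mathcal Q(\varphi\psi_1+J\psi_2)+O(\varepsilon^2).$$
Integrating over one period and using (8) again,
$$B=\begin{bmatrix}I&-T'I\\0&I\end{bmatrix}\left(I+\varepsilon\begin{bmatrix}-L_{21}&-L_{22}\\L_{11}&L_{12}\end{bmatrix}\right)+O(\varepsilon^2), \tag{16}$$
where $L_{ab}=M^{-1}\mathcal Q^T\operatorname{diag}\big(\int_0^T\psi_aC_k\psi_b\,dt\big)\mathcal Q$.

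Differentiate $H_k$ and integrate by parts. The boundary terms cancel by (8), leaving $H_k'=\int_0^T(\psi_2C_k\psi_1-\psi_1C_k\psi_2)dt$. Thus
$$L_{21}-L_{12}=M^{-1}\mathcal H,\qquad T'L_{11}=M^{-1}\mathcal K. \tag{17}$$

Since $T'\ne0$, we can eliminate $J$ from the eigenvalue equation for $B$. For an eigenvalue $\lambda$, the operator acting on $\varphi$ is
$$(\lambda-1)^2I+\varepsilon(\lambda-1)M^{-1}\mathcal H+\varepsilon\lambda M^{-1}\mathcal K+O(\varepsilon|\lambda-1|^2+\varepsilon^2).$$
Divide by $\lambda=e^\nu$. The $2(N-1)$ eigenvalues of $B$ correspond, with multiplicity, to the small zeros of the determinant of
$$\nu^2I+\varepsilon\nu M^{-1}\mathcal H+\varepsilon M^{-1}\mathcal K+O(|\nu|^4+\varepsilon|\nu|^2+\varepsilon^2). \tag{18}$$
The operators $M^{-1}\mathcal H$ and $M^{-1}\mathcal K$ are self-adjoint on $\mathcal N$ for the inner product given by $M$.

*Step 3: the critical energy.* Put $E=E_0+\varepsilon\hat E$, with $\hat E$ bounded. Rescale $\nu$ by $\sqrt\varepsilon$ in (18). By (ii), there are $2(N-2)$ zeros with $|\nu|\asymp|\operatorname{Im}\nu|\asymp\sqrt\varepsilon$. For each, pair (18) with a null vector $p$ satisfying $p^*Mp=1$ and take imaginary parts. This gives
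$$\operatorname{Re}\nu=-\tfrac12\varepsilon\,p^*\mathcal Hp+O(\varepsilon^{3/2})<0.$$

For the other two zeros, put $\nu=\varepsilon\hat\nu$. On the orthogonal complement of $v$, the operator (18) is $\varepsilon$ times a uniformly invertible operator. The off-diagonal blocks are $O(\varepsilon^2)$. The Schur complement, divided by $\varepsilon^2$, is therefore the smooth function
$$\hat\nu^2+\hat\nu\,v^T\mathcal Hv+\hat E\,v^T\mathcal K'v+c_1+O(\varepsilon),$$
for some real constant $c_1$.

The implicit function theorem gives a value of $\hat E$ for which $\hat\nu=0$ is a simple zero. The other zero is near $-v^T\mathcal Hv<0$. Let $E_c$ be the corresponding energy. Then $\Phi(E_c)$ has the spectrum required in Lemma 4, and
$$\alpha=-\frac{v^T\mathcal K'v}{v^T\mathcal Hv}+O(\varepsilon)$$
has a positive limit.

*Step 4: the quadratic terms.* Take unit eigenvectors at first. The $\varphi$ and $\zeta$ rows of $(\Phi-I)\xi=0$ give $\xi_J,\xi_\zeta=O(\varepsilon)$. The $J$ row then gives $L_{11}\xi_\varphi=O(\varepsilon)$. Similarly, $\eta_\varphi,\eta_\zeta=O(\varepsilon)$ and $\eta_JL_{11}=O(\varepsilon)$. We may therefore normalise so that $\xi_\varphi\to v$ and $\eta_J\to v^TM$.

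The map (15) fixes every point with $J=0$ and $\zeta=0$. Hence $\Phi'\xi$ and $P_2(\xi)$ are $O(\varepsilon)$. After multiplication by $\eta$, only their $J$ components contribute at order $\varepsilon$. By (16) and (17),
$$\eta\Phi'\xi=\varepsilon\,v^T\mathcal K'v/T'+o(\varepsilon).$$

At $J=0$ and $\zeta=0$, the edge $k$ joining $i$ and $j$ does work $\varepsilon\Pi_k(\varphi_i-\varphi_j)+O(\varepsilon^2)$ on plant $i$ during one return, where
$$\Pi_k(s)=\int_0^T\dot q\;C_k\big(q-q(\cdot-s)\big)\,dt=R_ks-\tfrac12D_ks^2+O(s^3).$$
The total work on plant $i$ equals $m_i(E_i^+-E_i)$. Since $v^TM\mathbf 1=0$, we obtain
$$\eta P_2(\xi)=-\frac\varepsilon2\sum_{k=(i,j)}D_k(v_i-v_j)^2(v_i+v_j)+o(\varepsilon).$$

By (iii), $\beta/\alpha$ has a nonzero limit, and so does $\beta$. The controller dissipation carries a factor $\varepsilon$, so $\delta=O(\varepsilon)$. Thus $\beta^2>4\alpha\delta$ for small $\varepsilon$, and Lemma 4 applies. ∎

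We now construct controllers that pass this test.

**Theorem 5.** *Suppose $g_i=g$ for all $i$. Fix any connected graph and any masses, with $N\ge3$ or with $N=2$ and $m_1\ne m_2$. The following are equivalent.*

*(a) The oscillator is isochronous.*

*(b) Under every admissible protocol, every solution has a common limit trajectory.*

*(c) Under every admissible linear protocol, almost every solution has a common limit trajectory.*

*If $T'(E_0)\ne0$, admissible linear protocols have regular traps arbitrarily close to $E_0$.*

*Proof.* Theorem 3 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate. It remains to prove the last assertion, which gives (c) ⇒ (a).

For $C_0(s)=1/(1+\tau s)$, formula (14) gives $H_0=\tau\int_0^T\dot q^2dt+O(\tau^2)$, locally in $C^1$ as a function of $E$. The derivative of this integral with respect to $E$ is $T$. Fix $\tau>0$ so small that $H_0'(E_0)>0$.

Next, evaluate the series (14) for $1/(s^2+\Omega^2)$, with $\Omega$ near but different from $\omega(E_0)$. We get $H=0$ and
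$$R=T\sum_n\frac{(n\omega)^2|\hat q_n|^2}{\Omega^2-n^2\omega^2}.$$
The function $q$ is even in time and strictly decreasing on $(0,T/2)$, so $\hat q_1\ne0$. As $\Omega\to\omega(E_0)$, the terms $n=\pm1$ dominate. Thus $R$ has the sign of $\Omega-\omega$, while $R'$ has the sign of $\omega'$ on both sides. Fix $\Omega_-<\omega(E_0)<\Omega_+$ for which these signs hold. For both choices, $T'R'<0$.

Consider the controllers
$$C(s)=\frac1{1+\tau s}+\frac{\gamma_-}{s^2+d_0s+\Omega_-^2}+\frac{\gamma_+}{s^2+d_0s+\Omega_+^2},\qquad \gamma_\pm>0. \tag{19}$$
For $d_0=0$, the gains can be chosen to give $R(E_0)$ any prescribed value. Increasing both gains while keeping this value fixed makes $T'R'<0$, and $H'>0$ throughout. By continuity, the same holds for small $d_0>0$, after a small adjustment of one gain.

Each term in (19) is then OSNI with a positive definite quadratic storage function [5, Lemmas 3 and 4]. Their parallel connection is OSNI by the Cauchy–Schwarz inequality. It is observable because the poles are distinct. Lemma 5 therefore applies.

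A connected graph has at least two nodes whose individual removal leaves it connected. By the hypothesis on $N$ and the masses, one of them, say $o$, has $m_o\ne\frac12$. On edges incident to $o$, choose (19) with $R_k=0$ and $T'R_k'<0$ at $E_0$. On the other edges, choose $T'R_k>0$.

Conditions (i) and (ii) of Theorem 4 hold, with $v_o=1-m_o$ and $v_i=-m_o$ for $i\ne o$. The sum in (iii) is $(1-2m_o)\sum_{k\ni o}D_k\ne0$. ∎

**Remark 2.** A regular trap is defined by a transversal crossing of a simple eigenvalue and by strict inequalities. It therefore persists under small changes of the masses and $C^3$-small changes of the common force $g$, the controllers and their storage functions, provided Assumptions 1–3 continue to hold. Making the $g_i$ unequal removes it, along with every other nonzero consensus motion, by Theorem 2.

## V. Example

The controllers (19) have zeros. They satisfy our Assumption 1, but not the finite-interval observability assumption of [5]. This section shows that traps also occur for the plant and controller models used in [5], under the assumptions of that paper.

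Consider two pendulums with torsional springs. They have the same length and the same ratio of spring constant to mass, but different masses. After scaling, they have the form (6) with
$$g(q)=q+\lambda\sin q,\qquad m_1\ne m_2.$$
Take $\lambda>0$ small. Then Assumption 2 holds. First-order averaging gives the frequency at amplitude $A$ as
$$1+\lambda\,\mathcal J_1(A)/A+O(\lambda^2),$$
locally in $C^2$, where $\mathcal J_n$ is the Bessel function. Since $(\mathcal J_1(A)/A)'=-\mathcal J_2(A)/A$, the frequency has a nondegenerate minimum near the first positive zero $A\approx5.14$ of $\mathcal J_2$. At the corresponding energy $E_0$, we have $T'=0$ and $T''<0$.

Join the pendulums by the controller
$$\tau\dot x_c=-x_c-\phi x_c^3+\varepsilon(q_1-q_2),\qquad y_c=x_c,$$
with $\phi\ge0$. Its steady states satisfy $|y_c|\le\varepsilon|e|$. By the argument of Lemma 5, the protocol is admissible and satisfies Assumptions 1–3 of [5] for small $\varepsilon$. We show that it has a regular trap when first $\tau$ and then $\varepsilon$ are chosen small.

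The cubic term does not affect (12). With $x_c/\varepsilon$ as the controller state, (15)–(17) apply with $C=1/(1+\tau s)$. Use the scalar coordinates $\varphi=\varphi_1-\varphi_2$ and $J=E_1-E_2$, so that the $L_{ab}$ are scalars. At $E=E_0+\varepsilon\hat E$,
$$B=I+\varepsilon\begin{bmatrix}-L_{21}&-L_{22}-\hat ET''\\L_{11}&L_{12}\end{bmatrix}+O(\varepsilon^2).$$

For small $\tau$, the displayed matrix has negative trace, by (17) and $H'>0$. Its determinant is
$$L_{11}L_{22}-L_{12}L_{21}+\hat E\,T''L_{11}.$$
As $\tau\to0$, the matrix $(L_{ab})$ tends to a positive multiple of the Gram matrix of $\psi_1,\psi_2$. Hence $L_{11}>0$ and $L_{11}L_{22}-L_{12}L_{21}>0$. The determinant thus decreases through zero at some $\hat E_0>0$.

The implicit function theorem gives $E_c=E_0+\varepsilon\hat E_0+O(\varepsilon^2)$, at which one is a simple eigenvalue and all other eigenvalues are stable. The coefficient $\alpha$ has a positive limit. Also $T'(E_c)=\varepsilon\hat E_0T''+O(\varepsilon^2)\ne0$.

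The eigenvectors can be chosen so that
$$\xi\to(-L_{12},L_{11},0)^T,\qquad \eta\to(L_{11},L_{21},0),\qquad \eta\xi\to L_{11}(L_{21}-L_{12})>0.$$
Since $E_1=\bar E+m_2J$ and $E_2=\bar E-m_1J$, the quadratic term of $\varphi^+$ in (15) at $\bar E=E_0$ is $\frac12T''(m_1-m_2)J^2$. Therefore $\beta$ has a nonzero limit, while $\delta=O(\varepsilon)$.

Lemma 4 applies. On an open set of initial states, the two pendulums reach consensus at one and the same amplitude, with error of order $1/t$. Their common phase drifts without bound relative to every free motion of that amplitude.

## VI. Conclusion

For undamped analytic oscillators with one degree of freedom under admissible protocols, unequal restoring forces per unit mass bring the network to rest, at a rate set by their order of contact. With equal forces, and at least three plants or two unequal masses, a common limit trajectory is guaranteed for all admissible protocols exactly when the oscillator is isochronous. Otherwise, suitable OSNI controllers drive an open set of solutions to the stability boundary of synchrony, where the error decays like $1/t$ and no limit trajectory exists. The gap between exponential and slow convergence extends to periodic orbits with $\nabla W\ne0$ in analytic NI networks of any dimension. Quasi-periodic and chaotic consensus motions are not treated here.
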